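\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prox}{{\rm Prox}}
\newcommand{\dc}{{\rm dc}}
\newcommand{\lin}{{\rm lin}}
\newcommand{\sign}{{\rm sign}}

\begin{document}

\title{On the difference-of-convex modulus of affine-constrained $\ell_1$ proximal mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We measure how far the proximal mapping of the $\ell_1$ norm on $\R^n$ under $r$ affine constraints is from being convex. The measure is the least Euclidean Lipschitz constant with which each unit linear functional of the mapping splits into a difference of two convex functions. For fixed $r\ge2$, we prove that its worst-case value over the constraint data is $\Omega(n^{\lfloor r/2\rfloor})$ and $O(n^{r-1})$. For one constraint it is bounded by an absolute constant, which replaces an incorrect convexity statement of Li, Lin and Toh. Thus a second constraint raises the worst case from $O(1)$ to $\Theta(n)$. With $r$ unrestricted, the worst case is $2^{\Theta(n)}$. The same bounds hold for the best constant in a Gaussian-averaged form of strong semismoothness. For one constraint that fixes the sum of the coordinates at a nonzero value, we also show that the corresponding constant of the dual multiplier, taken in the maximum norm, is $\Theta(\log n)$. The exact exponent for fixed $r\ge3$ is left open.
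\end{abstract}

\section{Introduction}

Let $B\in\R^{r\times n}$ have rank $r\ge1$, let $c\in\R^r$, and put
\[
q_{B,c}(z):=\|z\|_1+\delta_{B,c}(z),
\]
where $\delta_{B,c}$ is the indicator function of $\{z\mid Bz=c\}$. For $\lambda>0$, the object of this paper is the proximal mapping
\begin{equation}\label{eq:prox}
z(x):=\Prox_{\lambda q_{B,c}}(x)=\underset{z\in\R^n}{\arg\min}\Big\{\tfrac12\|z-x\|^2+\lambda\|z\|_1\ \Big|\ Bz=c\Big\}.
\end{equation}
It is piecewise affine and $1$-Lipschitz. A single constraint occurs in log-contrast regression \cite{lin} and in sparse subspace clustering \cite{ev}. Several constraints occur in regression on subcompositions \cite{shi} and in the general constrained lasso \cite{gaines}.

For $r=1$ and $B=\mu^\top$, Li, Lin and Toh \cite{llt} express $z(x)$ as the soft threshold of $x-w(x)\mu$, where $w(x)$ is a scalar multiplier. They use this to compute the B-subdifferential of $z$ and to build a semismooth Newton method. Two of their statements concern the shape of the mapping. The first is that $w$ and $z$ are convex when $c\ne0$ \cite[Proposition 4 and Section 3.3]{llt}. This is incorrect (Example~\ref{ex}), although their formula for the B-subdifferential does not depend on it. The second is that $z$ is strongly semismooth \cite[proof of Theorem 5]{llt}. This holds for every piecewise affine mapping, but it gives no estimate that is uniform in the base point. We ask for the best quantitative versions of the two statements, and whether they survive additional constraints.

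For a Lipschitz function $F:\R^n\to\R$, define the \emph{difference-of-convex (DC) modulus} and the \emph{linearization modulus} by
\begin{align*}
\dc(F)&:=\inf\{L\mid F=F_1-F_2\text{ with $F_1,F_2$ convex and $L$-Lipschitz}\},\\
\lin(F)&:=\sup_{x,\ h\ne0,\ \sigma>0}\ \frac{\sigma}{\|h\|^2}\,\E\big|F(X+h)-F(X)-\langle\nabla F(X),h\rangle\big|,
\end{align*}
where $X\sim N(x,\sigma^2I_n)$. Replacing $(x,h)$ by $(x+h,-h)$ shows that one may equally use $\nabla F(X+h)$, as in the definition of strong semismoothness. Some averaging is necessary, because next to a kink the remainder has order $\|h\|$. Let $\kappa_{\dc}(n,r)$ and $\kappa_{\lin}(n,r)$ be the suprema of the two moduli over all functions
\begin{equation}\label{eq:F}
F(x)=\langle v,\Prox_{\lambda q_{B,c}}(x)\rangle,\qquad\|v\|=1,
\end{equation}
with $B$, $c$ and $\lambda$ as above. Our main result is that, for fixed $r\ge2$ and large $n$,
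\begin{equation}\label{eq:main}
C_r^{-1}\,n^{\lfloor r/2\rfloor}\ \le\ \kappa_{\lin}(n,r)\ \le\ \kappa_{\dc}(n,r)\ \le\ C_r\,n^{r-1},
\end{equation}
where $C_r$ depends only on $r$. The last two inequalities also hold for $r=1$. In the setting of \cite{llt}, both moduli are therefore bounded independently of $n$, $\mu$, $c$ and $\lambda$. This cannot be extended even to two constraints, where both have worst-case order exactly $n$. The maximum of either quantity over $r$ is $2^{\Theta(n)}$. For $r=1$ and $c\neq0$ we also treat the multiplier. When $\mu=e$, its DC modulus is bounded in the Euclidean norm and has order exactly $\log n$ in the maximum norm.

The existence of DC decompositions is classical. Hartman \cite{hartman} proved that DC functions are stable under composition, and Vesel\'y and Zaj\'i\v{c}ek \cite{vz} proved a local implicit function theorem for them. Piecewise affine functions are DC \cite{ks}: one can add a convex term for each wall between two pieces. For \eqref{eq:prox}, that construction gives a bound exponential in $n$, already for $r=1$. Recent work studies decompositions with few pieces \cite{bgh,tw}. The maximum-norm version of $\dc$ is, up to a factor of two, the seminorm used for regression by Siahkamari et al.\ \cite{sgks}. We know of no earlier bound on $\kappa_{\dc}(n,r)$ that is polynomial in $n$, even for $r=1$.

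Our lower bound starts from known objects. Amenta and Ziegler \cite{az} constructed $r$-polytopes with $n$ facets whose planar shadows have $\Theta(n^{\lfloor r/2\rfloor})$ vertices. G\"artner, Jaggi and Maria \cite{gjm} turned large shadows into solution paths of quadratic programs with many pieces. A count of pieces does not bound either modulus from below, since the kinks may be small. We therefore arrange that every kink has size close to one and survives Gaussian noise in all coordinates. The mechanism is an alternation between vertices and edges, as in Shapiro's example of a nondifferentiable projection \cite{shapiro}.

Section~\ref{sec:local} describes the kinks of the proximal mapping. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:mult} treats the multiplier, and Section~\ref{sec:concl} states what remains open.

\medskip
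\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The vector of ones is $e$, the coordinate vectors are $e_i$, and $\circ$ is the entrywise product. Norms and Lipschitz constants are Euclidean unless stated otherwise. The columns of $B$ are $b_1,\dots,b_n$. For $S\subseteq[n]$, the matrix $B_S$ consists of the columns in $S$, the matrix $D_S$ is the coordinate projection onto $S$, and $H_S:=BD_SB^\top$. The letter $C$ denotes positive constants that depend only on $r$ and may change from line to line.

\section{Local structure of the proximal mapping}\label{sec:local}

By the optimality conditions of \eqref{eq:prox}, we have $z=z(x)$ if and only if some $w\in\R^r$ satisfies
\begin{equation}\label{eq:kkt}
z=\Prox_{\lambda\|\cdot\|_1}(x-B^\top w),\qquad Bz=c.
\end{equation}

\begin{example}\label{ex}
Let $B=(1,1)$, $c=\lambda=1$ and $x=(2,t)$. For $t=\pm1$, the solution of \eqref{eq:kkt} is $w=0$, $z=(1,0)$. For $t=-3$ it is $w=-1$, $z=(2,-1)$. Thus both $w$ and $z_2$ take the values $-1,0,0$ at the equally spaced points $t=-3,-1,1$, and neither is convex. The argument in \cite{llt} treats scalar soft thresholding as a convex function, which it is not.
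\end{example}

Call $c$ \emph{generic} if it does not lie in the span of any $r-1$ columns of $B$. For $r=1$ this means $c\ne0$. Suppose that $c$ is generic, and let $s=\sign(z(x))$ have support $S$. Since $c$ lies in the range of $B_S$, the matrix $H_S$ is invertible. Hence the multiplier $w(x)$ in \eqref{eq:kkt} is unique, and $w(x)$, $z(x)$ are the values at $x$ of the affine mappings
\[
w^s(x):=H_S^{-1}\big(BD_S(x-\lambda s)-c\big),\qquad z^s(x):=D_S\big(x-\lambda s-B^\top w^s(x)\big).
\]
The multiplier is continuous, because $w(x')=H_S^{-1}BD_S(x'-z(x')-\lambda s)$ for all $x'$ near $x$.

\begin{proposition}\label{prop:wall}
Suppose that $c$ is generic. There is a finite union $\mathcal Z$ of affine subspaces of codimension two with the following property. Let $\bar x\notin\mathcal Z$, and let $s=\sign(z(\bar x))$ have support $S$. Then one of the following holds.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
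\item Near $\bar x$, we have $z=z^s$ and $w=w^s$.
\item There are $i\notin S$ and $\epsilon\in\{-1,1\}$ such that the nonconstant affine function
\[
\zeta(x):=\frac{\epsilon\big(x_i-b_i^\top w^s(x)\big)-\lambda}{1+\ell},\qquad \ell:=b_i^\top H_S^{-1}b_i,
\]
vanishes at $\bar x$, and near $\bar x$ we have
\begin{equation}\label{eq:wall}
w=w^s+\epsilon\,\zeta_+H_S^{-1}b_i,\qquad z=z^s+\epsilon\,\zeta_+\big(e_i-D_SB^\top H_S^{-1}b_i\big).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
The mapping $w^s$ depends only on the coordinates in $S$. Two equations $x_j-b_j^\top w^s(x)=\pm\lambda$ with distinct indices $j\notin S$ therefore define an affine subspace of codimension two. Let $\mathcal Z$ be the union of all these subspaces, over all $s$ with $H_S$ invertible.

At $\bar x\notin\mathcal Z$, at most one of the inequalities $|\bar x_j-b_j^\top w(\bar x)|\le\lambda$, $j\notin S$, is tight. If none is tight, then $(z^s,w^s)$ satisfies \eqref{eq:kkt} near $\bar x$, which gives (a). Otherwise let $\bar x_i-b_i^\top w(\bar x)=\epsilon\lambda$. Near $\bar x$, the pair $(z^s,w^s)$ still satisfies \eqref{eq:kkt} where $\zeta\le0$. Where $\zeta>0$, the pair in \eqref{eq:wall} satisfies $Bz=c$, $z_j=x_j-b_j^\top w-\lambda s_j$ for $j\in S$, and
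\[
x_i-b_i^\top w-\epsilon\lambda=\epsilon(1+\ell)\zeta-\epsilon\ell\zeta=z_i.
\]
The remaining conditions in \eqref{eq:kkt} are strict inequalities at $\bar x$, so they persist nearby.
\end{proof}

In case (b) we call $\bar x$ a \emph{wall point}. A function has \emph{kink} $k$ there if, near $\bar x$, it equals $k\zeta_+$ plus an affine function. We shall use the following criterion: \emph{a continuous function that is convex near every point outside $\mathcal Z$ is convex on $\R^n$.} Indeed, it is convex on every segment that misses $\mathcal Z$, and every segment is a limit of such segments.

The two moduli are related by a standard property of Gaussian smoothing; see, e.g., \cite{ns}.

\begin{lemma}\label{lem:lin}
Every Lipschitz function $F$ satisfies $\lin(F)\le\dc(F)$.
\end{lemma}

\begin{proof}
Let $G$ be convex and $L$-Lipschitz, and put $G_\sigma(x)=\E\,G(x+\sigma\xi)$ with $\xi\sim N(0,I_n)$. Integration by parts gives
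\[
h^\top\nabla^2G_\sigma(x)h=\sigma^{-1}\E\big[\langle\nabla G(x+\sigma\xi),h\rangle\langle\xi,h\rangle\big]\le L\|h\|^2/\sigma .
\]
The remainder $G(X+h)-G(X)-\langle\nabla G(X),h\rangle$ is nonnegative, and its mean is the corresponding remainder of $G_\sigma$. Its mean absolute value is thus at most $L\|h\|^2/(2\sigma)$. Apply this to both parts of a DC decomposition of $F$.
\end{proof}

\section{Construction of DC decompositions}\label{sec:upper}

There can be exponentially many walls, so we treat them in groups. Call positive definite matrices $M$ and $M'$ \emph{close} if $\frac12M\preceq M'\preceq2M$. This relation is symmetric, and it is preserved by inversion and by congruence. We first construct one convex function that bends at all walls for which $H_S$ is close to a given $M$. We then control the overlap between the gradients of these functions.

For a positive definite $M\in\R^{r\times r}$, put $\rho_j=\rho_j(M):=(b_j^\top M^{-1}b_j)^{1/2}$ and define the seminorm
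\begin{equation}\label{eq:pM}
p_M(u):=\max\Big\{\langle g,u\rangle\ \Big|\ |g_j|\le\rho_j\text{ for }j\in[n],\ \ \sum_{j=1}^n\rho_j|g_j|\le1\Big\}.
\end{equation}
Every feasible $g$ has $\|g\|^2\le\sum_j\rho_j|g_j|\le1$, so $p_M(u)\le\|u\|$.

\subsection{A convex function for one group of walls}

\begin{proposition}\label{prop:one}
Suppose that $c$ is generic and $M$ is positive definite. There is a convex function $\Phi_M:\R^n\to\R$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $|\Phi_M(x+u)-\Phi_M(x)|\le C\,p_M(u)$ for all $x,u\in\R^n$.
\item Near every wall point at which $H_S$ is close to $M$, the function $\Phi_M-\rho_i\zeta_+$ is convex.
\end{enumerate}
\end{proposition}

\begin{proof}
Replacing $(B,c,M)$ by $(M^{-1/2}B,M^{-1/2}c,I_r)$ changes none of $z$, $\rho$, $\ell$, $\zeta$. We may thus assume that $M=I_r$ and $\rho_j=\|b_j\|$.

\textbf{(i) Definition.} Let $\Theta$ be a $\frac18$-net of the ball of radius $2r$ about the origin of $\R^r$, with $|\Theta|\le C$. For $\theta\in\Theta$, let $\mathcal G_\theta$ be the compact set of pairs $(g,\eta)\in\R^n\times\R^r$ such that
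\[
Bg=\theta,\qquad\|\eta\|\le\tfrac12,\qquad|g_j-b_j^\top\eta|\le\rho_j\ \ (j\in[n]),\qquad\sum_j\rho_j|g_j|\le4r.
\]
Omitting those $\theta$ for which $\mathcal G_\theta$ is empty, define
\[
L_{g,\eta}(x):=\langle g,x\rangle-\lambda\|g\|_1-\langle\eta,c\rangle,\qquad
\Psi_\theta:=\max_{(g,\eta)\in\mathcal G_\theta}L_{g,\eta},\qquad\Phi_M:=16\sum_{\theta}\Psi_\theta .
\]
These functions are convex. If $(g,\eta)\in\mathcal G_\theta$, then $|g_j|\le\frac32\rho_j$, so $g/(4r)$ is feasible in \eqref{eq:pM}. This proves (a).

\textbf{(ii) A majorant.} By \eqref{eq:kkt}, every $x$ can be written as $x=z+B^\top w+\lambda y$, where $z=z(x)$, $w=w(x)$ and $y\in\partial\|z\|_1$. For $(g,\eta)\in\mathcal G_\theta$, the equations $Bg=\theta$ and $Bz=c$ give
\begin{equation}\label{eq:L}
L_{g,\eta}(x)=\langle\theta,w\rangle+\langle g-B^\top\eta,z\rangle+\lambda\big(\langle g,y\rangle-\|g\|_1\big).
\end{equation}
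The last term is nonpositive. Hence, for all $x$,
\begin{equation}\label{eq:major}
\Psi_\theta(x)\le\psi_\theta(x):=\langle\theta,w(x)\rangle+\sum_j\rho_j|z_j(x)|.
\end{equation}

\textbf{(iii) Two supporting functions at a wall.} Consider a wall point $\bar x$ with $H_S$ close to $I_r$. Then
\[
\|B(\rho\circ s)\|\le\sum_{j\in S}\rho_j^2={\rm tr}\,H_S\le2r,
\]
so some $\theta\in\Theta$ is within $\frac18$ of $B(\rho\circ s)$. Put $\gamma_*=\rho_i/(16(1+\ell))$. Since $\ell\ge\rho_i^2/2$, we have $\gamma_*\rho_i\le\frac18$. For $\gamma\in\{0,\gamma_*\}$, set
\[
\eta=H_S^{-1}\big(\theta-B(\rho\circ s)-\epsilon\gamma b_i\big),\qquad g=\rho\circ s+D_SB^\top\eta+\epsilon\gamma e_i .
\]
Then $Bg=\theta$ and $\|\eta\|\le2(\frac18+\frac18)=\frac12$. For $j\in S$, we have $g_j-b_j^\top\eta=\rho_js_j$ and $|g_j|=s_jg_j\le\frac32\rho_j$. For $j\notin S$, we have $|g_j-b_j^\top\eta|\le(\frac1{16}+\frac12)\rho_j$. Finally, $\sum_j\rho_j|g_j|\le3r+\frac18$. Therefore $(g,\eta)\in\mathcal G_\theta$. Write $L_\gamma$ for the affine function $L_{g,\eta}$.

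Let $\mathcal B$ be a small ball around $\bar x$. On $\mathcal B\cap\{\zeta\le0\}$ we have $\sign(z)=s$, $y_j=s_j$ for $j\in S$, and $\lambda(\epsilon y_i-1)=(1+\ell)\zeta$. On this half ball, \eqref{eq:L} becomes
\[
L_\gamma=\psi_\theta+\gamma(1+\ell)\zeta .
\]
By \eqref{eq:major}, it follows that $\Psi_\theta=L_0$ there. It also follows that $L_{\gamma_*}=L_0+\rho_i\zeta/16$ on all of $\R^n$, since both sides are affine.

Thus $\Psi_\theta-L_0-\rho_i\zeta_+/16$ vanishes on $\mathcal B\cap\{\zeta\le0\}$, and it is convex and nonnegative on $\mathcal B\cap\{\zeta\ge0\}$. Such a function is convex along every segment in $\mathcal B$. The other summands of $\Phi_M$ are convex, so (b) follows.
\end{proof}

\subsection{Summation over the groups}

Fix a maximal family $\mathcal N$ of invertible matrices of the form $H_S$, no two of which are close. By maximality, every invertible $H_S$ is close to a member of $\mathcal N$. The next inequality is the source of the exponent $r-1$. Its proof averages over bases with probabilities proportional to their squared volumes, as in volume sampling \cite{drvw}.

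\begin{proposition}\label{prop:bessel}
For every $u\in\R^n$, we have $\sum_{M\in\mathcal N}p_M(u)^2\le C\,n^{r-1}\|u\|^2$.
\end{proposition}

\begin{proof}
We may assume $u\ge0$. For each $M\in\mathcal N$, fix a set $S$ with $M=H_S$ and a maximizer $g^M\ge0$ in \eqref{eq:pM}.

\textbf{(i) Well-conditioned bases.} In this step and the next, $\R^r$ carries the inner product defined by $M^{-1}$, so that $b_j$ has length $\rho_j$. Since $M=H_S$, we have $\rho_j\le1$ for $j\in S$ and $\sum_{j\in S}\rho_j^2=r$. For $J\subseteq S$ with $|J|=r$, let $\pi(J)=\det(B_J)^2/\det M$. The Cauchy--Binet formula and Hadamard's inequality give
\[
\sum_J\pi(J)=1,\qquad\pi(J)\le\prod_{j\in J}\rho_j^2 .
\]
Put $\Delta=(2\exp(r))^{-1/2}$, and call $J$ \emph{good} if $\pi(J)>\Delta^2\prod_{j\in J}\rho_j^2$. For a good $J$, the unit vectors $b_j/\rho_j$, $j\in J$, span a parallelepiped of volume greater than $\Delta$. Since
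\[
\sum_J\prod_{j\in J}\rho_j^2\le\prod_{j\in S}(1+\rho_j^2)\le\exp(r),
\]
the good sets have total $\pi$-mass at least $\frac12$.

\textbf{(ii) Reduction to a fixed hyperplane.} Let $\mathcal I(M)$ consist of all subsets of size $r-1$ of good sets. For $I\in\mathcal I(M)$, define $f^{M,I}\in\R^n$ by
\[
f^{M,I}_j=\begin{cases}g^M_j&\text{if }{\rm dist}\big(b_j,{\rm span}\{b_l\mid l\in I\}\big)>\Delta\rho_j/r,\\0&\text{otherwise.}\end{cases}
\]
Let $J$ be good and $b_j\ne0$. In the expansion of $b_j$ in the unit vectors $b_l/\rho_l$, $l\in J$, some coefficient has absolute value at least $\rho_j/r$. The corresponding unit vector is at distance greater than $\Delta$ from the span of the others. Hence $f^{M,I}_j=g^M_j$ for some $I\subset J$ of size $r-1$. Also $g_j^M=0$ if $b_j=0$. Therefore
\[
p_M(u)^2\le r\sum_{I\subset J,\ |I|=r-1}\langle f^{M,I},u\rangle^2 .
\]
Average this over the good $J$ with weights $\pi(J)$, and use $\sum_{J\supset I}\pi(J)\le r\prod_{j\in I}\rho_j^2$. We obtain
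\begin{equation}\label{eq:avg}
p_M(u)^2\le2r^2\sum_{I\in\mathcal I(M)}\Big(\prod_{j\in I}\rho_j(M)^2\Big)\langle f^{M,I},u\rangle^2 .
\end{equation}

For a set $I$ of size $r-1$ and nonnegative integers $m=(m_j)_{j\in I}$, let $\mathcal N(I,m)$ consist of the $M\in\mathcal N$ with $I\in\mathcal I(M)$ and $2^{-m_j-1}<\rho_j(M)\le2^{-m_j}$ for all $j\in I$. There are at most $n^{r-1}$ sets $I$, and $\sum_m\prod_{j\in I}4^{-m_j}=(4/3)^{r-1}$. By \eqref{eq:avg}, it suffices to prove that
\begin{equation}\label{eq:goal}
\sum_{M\in\mathcal N(I,m)}\langle f^{M,I},u\rangle^2\le C\|u\|^2
\end{equation}
for each nonempty family $\mathcal N(I,m)$. Fix such a family and write $f^M=f^{M,I}$.

\textbf{(iii) Centers and scales.} Change coordinates in $\R^r$ so that the vectors $2^{m_j}b_j$, $j\in I$, become $e_1,\dots,e_{r-1}$. This acts on $\mathcal N$ by a congruence and leaves $\rho_j(M)$ and $f^M$ unchanged. For $b=(y,a)\in\R^{r-1}\times\R$, completing the square gives
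\begin{equation}\label{eq:form}
b^\top M^{-1}b=(y-at_M)^\top A_M(y-at_M)+\tau_M^2a^2,
\end{equation}
with a center $t_M\in\R^{r-1}$ and a scale $\tau_M>0$. When $r=1$, the first term is absent. The matrix $A_M$ is the Gram matrix of the vectors $2^{m_j}b_j$, $j\in I$, in the inner product of step (i). Their lengths lie in $(\frac12,1]$ and $I$ is part of a good set, so the eigenvalues of $A_M$ lie in $[1/C,C]$.

Write $b_j=(y_j,a_j)$. The distance in the definition of $f^M_j$ equals $\tau_M|a_j|$, which is at most $\rho_j(M)$. If $f^M_j\ne0$, then $a_j\ne0$ and $\rho_j(M)\le(r/\Delta)\tau_M|a_j|$. Together with \eqref{eq:pM} and \eqref{eq:form}, this gives a constant $C_0$, depending only on $r$, such that
\begin{gather}
f^M_j\le C_0\tau_M|a_j|,\qquad\sum_jf^M_j|a_j|\le1/\tau_M,\label{eq:size}\\
\|y_j/a_j-t_M\|\le C_0\tau_M\quad\text{whenever }f^M_j\ne0.\label{eq:supp}
\end{gather}

Say that $M$ has \emph{level} $k\in\mathbb Z$ if $2^{-k-1}<\tau_M\le2^{-k}$. We claim that any ball of radius $2C_02^{-k}$ contains the centers of at most $C$ matrices of level $k$ in $\mathcal N(I,m)$. If the ball is centered at $t$, then all the corresponding forms \eqref{eq:form} are within a factor $C$ of the single form $\|y-at\|^2+4^{-k}a^2$. After a congruence, their matrices have eigenvalues in $[1/C,C]$. No two of them are close, so they are $1/(2C)$-separated in operator norm. Their number is therefore bounded in terms of $r$, as claimed.

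\textbf{(iv) The Gram matrix.} Fix $M$ of level $k$, and sum $\langle f^M,f^{M'}\rangle$ over the $M'\in\mathcal N(I,m)$ of level $k'$.

Suppose that $k'\ge k$. By \eqref{eq:supp} and the claim, each index $j$ lies in the support of at most $C$ of the vectors $f^{M'}$. By \eqref{eq:size}, the sum is at most
\[
C2^{-k'}\sum_jf^M_j|a_j|\le C2^{k-k'} .
\]

Suppose that $k'<k$. By \eqref{eq:supp}, a nonzero term requires $\|t_{M'}-t_M\|\le2C_02^{-k'}$, so there are at most $C$ such terms. By \eqref{eq:size}, each is at most $C_0\tau_M/\tau_{M'}\le C2^{k'-k}$.

The Gram matrix of the vectors $f^M$ is thus symmetric and entrywise nonnegative, with row sums at most $C\sum_{k'}2^{-|k-k'|}$. Its operator norm is at most $C$, which is \eqref{eq:goal}.
\end{proof}

\subsection{DC decomposition of $\Prox_{\lambda q_{B,c}}(\cdot)$}

We now combine the two propositions. No genericity is assumed in the result.

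\begin{theorem}\label{thm:upper}
For all $n\ge r\ge1$, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\kappa_{\lin}(n,r)\le\kappa_{\dc}(n,r)\le C_r\,n^{r-1}$, where $C_r$ depends only on $r$. In particular, both quantities are bounded by an absolute constant when $r=1$.
\item $\kappa_{\dc}(n,r)\le2n3^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first inequality in (a) is Lemma~\ref{lem:lin}. Let $F$ be as in \eqref{eq:F}, and suppose first that $c$ is generic.

(a) Write $F=F_+-F_-$, where $F_\pm(x)=\sum_j(\pm v_jz_j(x))_+$. Both functions are $1$-Lipschitz. Consider a wall point, and choose $M\in\mathcal N$ close to $H_S$. The term $j=i$ of $F_\pm$ has a nonnegative kink, and the coordinates $z_j$, $j\in S$, do not change sign nearby. By \eqref{eq:wall}, the kink of $F_\pm$ is at least
\[
-\sum_{j\in S}|v_j|\,|b_j^\top H_S^{-1}b_i|\ \ge\ -2\rho_i\sum_{j\in S}|v_j|\rho_j\ \ge\ -4r\,\rho_i\,p_M(v).
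\]
For the last step, note that $\sum_{j\in S}\rho_j^2\le2r$, so $D_S(\rho\circ\sign(v))/(2r)$ is feasible in \eqref{eq:pM}. Define
\[
\Phi:=4r\sum_{M\in\mathcal N}p_M(v)\,\Phi_M .
\]
By Proposition~\ref{prop:one}(b), the functions $F_\pm+\Phi$ are convex near every wall point. Near the other points outside $\mathcal Z$, the functions $F_\pm$ are affine. The criterion of Section~\ref{sec:local} shows that $F_\pm+\Phi$ are convex on $\R^n$. Proposition~\ref{prop:one}(a), the Cauchy--Schwarz inequality and Proposition~\ref{prop:bessel} give
\[
|\Phi(x+u)-\Phi(x)|\le C\sum_{M\in\mathcal N}p_M(v)\,p_M(u)\le C\,n^{r-1}\|u\| .
\]
Hence $F=(F_++\Phi)-(F_-+\Phi)$ is the required decomposition.

(b) There are at most $2n3^{n-1}$ triples $(s,i,\epsilon)$, and hence at most that many functions $\zeta$. Since $F$ is $1$-Lipschitz, its kink at a wall point is at least $-2/\|\nabla\zeta\|$. Let $\Phi$ be the sum of all the functions $2\zeta_+/\|\nabla\zeta\|$. Then $F+\Phi$ and $\Phi$ are convex, with Lipschitz constants at most $1+4n3^{n-1}\le2n3^n$.

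For arbitrary $c$, take generic $c^k\to c$, and let $z^k$ be the corresponding proximal mappings. Comparison with the feasible points $z(x)+B^\top(BB^\top)^{-1}(c^k-c)$ shows that $z^k(x)$ is bounded and that each of its limit points solves \eqref{eq:prox}. Thus $z^k\to z$ pointwise. Normalize the decompositions of $\langle v,z^k\rangle$ so that their first parts vanish at the origin. By the Arzel\`a--Ascoli theorem, a subsequence converges to a decomposition of $F$ with the same Lipschitz bound.
\end{proof}

\begin{remark}
The Newton equation in \cite{llt} contains the proximal mapping multiplied by a data matrix $A$. Apply Theorem~\ref{thm:upper}(a) with $r=1$ to each right singular vector of $A$. For $X\sim N(x,\sigma^2I_n)$ and fixed $h$, this gives
\[
\E\big\|A\big(z(X+h)-z(X)-Uh\big)\big\|\le C_1\|A\|_*\,\|h\|^2/\sigma .
\]
Here $U$ is the almost surely unique element of $\partial_Bz(X+h)$, and $\|A\|_*$ is the nuclear norm. This bounds the error of the Newton model for a fixed step. It is not a bound on the number of Newton iterations.
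\end{remark}

\section{Lower bounds for two or more constraints}\label{sec:lower}

The proximal mapping of a convex piecewise affine function of one variable is a staircase whose slopes alternate between $1$ and $0$. We obtain a staircase with many steps from a small linear program, and then recover it from \eqref{eq:prox} by taking limits.

\subsection{A value function with many breakpoints}

The next lemma is a form of the shadow bound of Amenta and Ziegler \cite{az}. Since we need the additional properties in (b), we give a short proof by composing sawtooth functions, a device familiar from \cite{telgarsky}.

\begin{lemma}\label{lem:shadow}
Let $r\ge2$, $d=\lfloor r/2\rfloor$, $k\ge2$ and $m\ge d(k+1)+1$ be integers. There are $P\in\R^{m\times r}$, $a\in\R^m$ and $f\in\R^r$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The convex piecewise affine function $V(u):=\min\{f^\top y\mid Py\le a,\ y_1=u\}$ is finite on $\R$ and has at least $k^d$ breakpoints.
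\item The vector $\bar y=(0,1,\dots,1)^\top$ satisfies $P\bar y=-e$, and the matrix $[e_1,P^\top]$ has rank $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T:\R\to\R$ be a continuous function with $k$ affine pieces that maps each interval $[(j-1)/k,j/k]$, $j\in[k]$, affinely onto $[0,1]$. Separating its upward and downward kinks gives $T=T_1-T_2$. Here $T_1$ and $T_2$ are convex, are affine on each of these intervals, and have $k+1$ pieces in total.

Let $V_1$ be convex with $k+1$ affine pieces and $k$ breakpoints in $(0,1)$. Then $V_1(u)=\min\{y'\mid y'\ge V_1(u)\}$ is the value of a linear program with $k+1$ inequalities in the two variables $u,y'$. Given $V_l$ with Lipschitz constant $L_l$, put
\[
V_{l+1}(u):=\min\big\{L_l(y'+y'')+V_l(y'-y'')\ \big|\ y'\ge T_1(u),\ y''\ge T_2(u)\big\},
\]
with new variables $y',y''$. Substituting the program for $V_l$ gives a linear program with two more variables and $k+1$ more inequalities. The displayed objective is nondecreasing in $y'$ and in $y''$, so
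\[
V_{l+1}=L_l(T_1+T_2)+V_l(T(\cdot)).
\]
Each breakpoint of $V_l$ in $(0,1)$ therefore yields $k$ breakpoints of $V_{l+1}$ in $(0,1)$. Thus $V=V_d$ has at least $k^d$ breakpoints, and its program has $2d$ variables and $d(k+1)$ inequalities. If $r$ is odd, add a variable $y_r\ge0$ of cost zero. Repeat inequalities until there are $m$ of them.

Each inequality bounds one variable other than $y_1=u$ from below, and we write it with coefficient $-1$ on that variable. The lower bound is an affine function of $y_1$, or of the difference of two variables from the next outer stage. Hence $P\bar y=-e$. If $y_1=0$ and $Py=0$, then all variables vanish, by induction from the outermost stage inward. This proves the rank statement.
\end{proof}

\subsection{Embedding the staircase in $\Prox_{\lambda q_{B,c}}(\cdot)$}

\begin{theorem}\label{thm:lower}
The following statements hold.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
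\item Let $r\ge2$, $d=\lfloor r/2\rfloor$, $k\ge2$ and $n\ge d(k+1)+2$ be integers. Then
\[
\kappa_{\dc}(n,r)\ge\kappa_{\lin}(n,r)\ge k^d/\sqrt{2\pi}.
\]
\item For fixed $r\ge2$ and large $n$, the bounds \eqref{eq:main} hold. In particular, $\kappa_{\dc}(n,2)$ and $\kappa_{\lin}(n,2)$ are both $\Theta(n)$.
\item Both $\max_{r\le n}\kappa_{\dc}(n,r)$ and $\max_{r\le n}\kappa_{\lin}(n,r)$ are $2^{\Theta(n)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $\kappa=\kappa_{\lin}(n,r)$. Let $\mathcal F$ be the class of continuous functions $F:\R^n\to\R$ such that
\begin{equation}\label{eq:second}
\E\big|F(X+h)-2F(X)+F(X-h)\big|\le2\kappa\|h\|^2/\sigma
\end{equation}
for all $x$, $h$ and $\sigma>0$, where $X\sim N(x,\sigma^2I_n)$. Adding the remainders for $h$ and $-h$ shows that $\mathcal F$ contains all functions \eqref{eq:F}. It is closed under translating the argument and adding constants. By Fatou's lemma, it contains every continuous pointwise limit of its members.

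\textbf{(i) Projections.} Suppose that $\Omega=\{z\ge0\mid Bz=c\}$ is nonempty, and let $\Pi_\Omega$ be the projection onto it. The point $\Prox_{\lambda q_{B,c}}(x+\lambda e)$ minimizes
\[
\tfrac12\|z-x\|^2+\lambda\big(\|z\|_1-e^\top z\big)\qquad\text{subject to }Bz=c .
\]
The second term is nonnegative and vanishes exactly when $z\ge0$. Comparison with $\Pi_\Omega(x)$ shows that, as $\lambda\to\infty$, the minimizers stay bounded and each limit point equals $\Pi_\Omega(x)$. Hence the first coordinate of $\Pi_\Omega$ belongs to $\mathcal F$.

\textbf{(ii) The staircase.} Take $P$, $a$, $f$ and $V$ from Lemma~\ref{lem:shadow} with $m=n-1$, and let
\[
\Omega_0=\{(\nu,p)\in\R\times\R^m\mid p\ge0,\ P^\top p=\nu e_1-f\}.
\]
By linear programming duality, $\min\{a^\top p\mid(\nu,p)\in\Omega_0\}=V^*(\nu)$, the convex conjugate of $V$. In particular $\Omega_0$ is nonempty. Multiplying its equation by $\bar y$ gives $e^\top p=f^\top\bar y$, so $\Omega_0$ is compact.

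For $K>0$, take
\[
B=[-e_1,\ KP^\top],\qquad c=-f-Ke_1 .
\]
This matrix has rank $r$. For large $K$, the set $\Omega$ consists exactly of the points $(K+\nu,p/K)$ with $(\nu,p)\in\Omega_0$. Fix $\xi=(\xi_1,\xi')\in\R\times\R^m$. Projecting $\xi+(K,-Ka)$ onto $\Omega$ amounts to minimizing
\[
\tfrac12(\nu-\xi_1)^2+a^\top p-\frac{\langle\xi',p\rangle}{K}+\frac{\|p\|^2}{2K^2}
\]
over $\Omega_0$. The last two terms tend to zero uniformly on $\Omega_0$ as $K\to\infty$. The optimal $\nu$ therefore converges to the unique minimizer of $\frac12(\nu-\xi_1)^2+V^*(\nu)$. By step (i) and Moreau's identity, $\mathcal F$ contains
\[
F(\xi)=\Prox_{V^*}(\xi_1)=\xi_1-\Prox_V(\xi_1).
\]

\textbf{(iii) Counting the kinks.} Let $N\ge k^d$ be the number of breakpoints of $V$. For each breakpoint $u$, the function $\Prox_V$ is constant on the interval $u+\partial V(u)$. These closed intervals are disjoint and have positive length, and $\Prox_V$ has slope one elsewhere. So the slope of $F$ in $\xi_1$ has $2N$ jumps of size one.

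Take $h=\delta e_1$, with $\delta>0$ less than half the smallest distance between two jumps. As a function of $X_1$, the absolute second difference in \eqref{eq:second} is a sum of $2N$ disjoint tents, each of area $\delta^2$. Put $x=0$, multiply \eqref{eq:second} by $\sigma$, and let $\sigma\to\infty$. We obtain $2N\delta^2/\sqrt{2\pi}\le2\kappa\delta^2$. Together with Lemma~\ref{lem:lin}, this proves (a).

(b) Take $k=\lfloor(n-2)/d\rfloor-1$ in (a), and use Theorem~\ref{thm:upper}(a).

(c) Take $k=4$ and $r=2\lfloor(n-2)/5\rfloor$ in (a), and use Theorem~\ref{thm:upper}(b).
\end{proof}

\section{Discussion of the dual multiplier for one constraint}\label{sec:mult}

We return to the multiplier $w$ of \cite[Proposition 4]{llt}. Let $\dc_\infty$ be defined like $\dc$, with Lipschitz constants taken with respect to $\|\cdot\|_\infty$. In the Euclidean norm, splitting $w$ into convex parts costs only a constant factor over its own Lipschitz constant. In the maximum norm the factor is unbounded, even for the constraint $e^\top z=1$ of sparse subspace clustering.

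\begin{theorem}\label{thm:mult}
Let $B=\mu^\top$ with $\mu_{\min}:=\min_j|\mu_j|>0$, and let $c\ne0$ and $\lambda>0$. There is an absolute constant $C$ such that the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The Lipschitz constant of $w$ is $1/\mu_{\min}$, and $\dc(w)\le C/\mu_{\min}$.
\item If $\mu=e$ and $n\ge2$, then $w$ is $1$-Lipschitz with respect to $\|\cdot\|_\infty$, and
\[
\tfrac18\lfloor\log_2n\rfloor\le\dc_\infty(w)\le C\log_2n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The gradient of $w^s$ is $D_S\mu/H_S$. Its Euclidean norm is $H_S^{-1/2}\le1/\mu_{\min}$, and its $\ell_1$ norm is one when $\mu=e$. Each singleton $S=\{j\}$ is the support on a neighborhood of $x=z+\lambda\,\sign(z)$, where $z=(c/\mu_j)e_j$. This proves the statements on Lipschitz constants.

\textbf{(i) Upper bounds.} Here $\mathcal N$ is a set of numbers in $[\mu_{\min}^2,\|\mu\|^2]$ whose consecutive ratios exceed two. By \eqref{eq:wall}, the kink of $w$ at a wall point is $\epsilon\mu_i/H_S$. If $H_S$ is close to $M$, its absolute value is at most $2M^{-1/2}\rho_i(M)$. Put
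\[
\Phi=\sum_{M\in\mathcal N}2M^{-1/2}\Phi_M .
\]
By Proposition~\ref{prop:one}(b) and the criterion of Section~\ref{sec:local}, the function $w+\Phi$ is convex. Since $p_M(u)\le\|u\|$, the Lipschitz constant of $\Phi$ is at most $C\sum_MM^{-1/2}\le C/\mu_{\min}$. This proves (a).

If $\mu=e$, then $\rho_j(M)=M^{-1/2}$ for all $j$, so $p_M(u)\le M^{1/2}\|u\|_\infty$. Each summand of $\Phi$ is then $C$-Lipschitz in the maximum norm. As $|\mathcal N|\le1+\log_2n$, the upper bound in (b) follows.

\textbf{(ii) Lower bound.} We let blocks of coordinates enter the support with alternating signs, each block doubling its size. Put $K=\lfloor\log_2n\rfloor$ and $\epsilon_k=(-1)^k$. Define $m_0=0$ and $m_k=(m_{k-1}+\epsilon_k)/2$ for $k\in[K]$. Then $|m_k|<1$, and $m_k$ has the sign of $\epsilon_k$ for $k\ge1$. Consequently
\begin{equation}\label{eq:mk}
|m_k-m_{k-1}|\ge\tfrac12,\qquad2^km_k=\sum_{l=1}^k2^{l-1}\epsilon_l .
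\end{equation}
Let $\omega$ be the continuous function on $[0,K+1]$ with $\omega(0)=0$ and slope $m_k$ on $[k,k+1]$. For small $\delta>0$, consider the segment $x(t)$, $0\le t\le K+1$, given by
\[
x_j(t)=\begin{cases}c+\lambda\,\sign(c)&\text{if }j=1,\\
\epsilon_k\lambda+\delta\big(\omega(k)+\epsilon_k(t-k)\big)&\text{if }2^{k-1}<j\le2^k,\ k\in[K],\\
0&\text{if }j>2^K.\end{cases}
\]

We claim that $w(x(t))=\delta\omega(t)$. Consider the soft threshold of $x(t)-\delta\omega(t)e$. For small $\delta$, its first coordinate is $c-\delta\omega(t)$, and its coordinates $j>2^K$ vanish. Since $|\omega'|<1$, a coordinate in the $k$th block vanishes for $t\le k$, and for $t\ge k$ it equals
\[
\delta\big(\omega(k)+\epsilon_k(t-k)-\omega(t)\big).
\]
The coordinates sum to $c$ on $[0,1]$. By \eqref{eq:mk}, their sum has derivative zero on each later interval $(k,k+1)$. So \eqref{eq:kkt} holds, and the claim follows.

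By \eqref{eq:mk}, the slope of $t\mapsto w(x(t))$ has total variation at least $\delta K/2$. Suppose that $w=F_1-F_2$, where $F_1$ and $F_2$ are convex and $L$-Lipschitz in the maximum norm. Since $\|x'(t)\|_\infty=\delta$, the slopes of $F_1(x(t))$ and $F_2(x(t))$ are monotone and lie in $[-L\delta,L\delta]$. Hence $\delta K/2\le4L\delta$, that is, $L\ge K/8$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The $\ell_1$ proximal mapping under one affine constraint need not be convex, but its unit linear functionals have DC decompositions with an absolute Lipschitz bound. As a result, its B-subdifferential linearizes these functionals with a dimension-free quadratic error on Gaussian average. One constraint is the exact limit of both properties: with two, the best constants have order $n$, and with arbitrarily many they are exponential in $n$.

Two questions remain. For fixed $r\ge3$, the exponents $\lfloor r/2\rfloor$ and $r-1$ in \eqref{eq:main} do not match. Also, the examples of Section~\ref{sec:lower} use columns of very different lengths, so they leave room for better bounds on structured constraint matrices.

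\end{document}
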